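# The Signal Still Vanishes – Almost Linear State Lower Bounds for Tsetlin Machines with Independently Randomized Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classical games of Tsetlin Automata, a larger team needs more states per automaton. The Tsetlin Machine was introduced to eliminate the cause of this effect, the vanishing signal-to-noise ratio. We show that the effect returns on one-hot data whenever the specificity $s$ is bounded away from $1$. Unless the number of states is almost as large as the number of categories, a clause includes roughly the same fraction of negated literals from every feature, informative or not. This holds from the standard initialization, for all labels and all rules for selecting clauses. As a consequence, for every $\gamma>0$ there are noise-free problems on $o$ inputs, learnable by counting and expressible with at most $o$ clauses, on which a machine with $o^{1-\gamma}$ states per automaton and polynomially many clauses stays at chance accuracy for $\exp(o^{\Omega(1)})$ rounds. For a two-clause machine learning a single conjunction, we locate the number of states needed to beat chance by a constant in polynomial time between $\Omega(o/\log^3 o)$ and $O(o\log o)$. On that problem, $O(\log o)$ states suffice if the automata of a clause share one random number per round, although this changes no expected payoff of the game.

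## 1 Introduction

The Tsetlin Machine of Granmo [1] builds each of its conjunctive clauses with a team of $2o$ Tsetlin Automata, one for each literal over $o$ Boolean inputs. Every automaton is a counter with $2N$ states. In this paper, we ask how large $N$ must be.

### 1.1 The Vanishing Signal-to-Noise Ratio Problem

In the Goore Game, every automaton sees the decisions of the others as noise, and the number of states must grow with the team [2]. Granmo identifies this as the main obstacle to pattern recognition with automata. He addresses it by giving each automaton local feedback, which depends on its own literal and its own clause. His analysis concerns the expected payoffs of the resulting game and lets $N$ be arbitrarily large [1, Section 4]. It therefore leaves open whether $N$ can stay small as the team grows.

The following informal calculation suggests that it cannot. Suppose a feature with $m$ categories is one-hot encoded. The concise way to require that its value lies in a large set is to include the negated literals of all the other categories. Such a literal is false about once in $m$ examples, and only then is it treated differently from the other negated literals. Meanwhile, its automaton performs a random walk driven by its own coin flips, and forgets its past after about $N^2$ rounds. In that time the signal moves it by $N^2/m$ states, while the noise moves it by $N$ states. The ratio $N/m$ vanishes.

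The difficulty in making this rigorous is that the walks are coupled. They decide when the clause outputs $1$, and the clauses decide each other's feedback through the vote.

### 1.2 State-of-the-art in Tsetlin Machine Theory

Convergence over an infinite time horizon has been proved for the IDENTITY and NOT operators [3] and for XOR [4]. The closest work is that of Zhang, Jiao, and Granmo [5]. They treat AND and OR, extend the analysis to $k$ bits, and show that irrelevant variables do not prevent almost sure convergence. Belaid et al. [6] prove convergence to conjunctions for a modified scheme whose feedback ignores the clause output. These results do not say how many states are needed within a bounded time, and we know of no earlier lower bound on $N$ that is polynomial in $o$.

On the empirical side, Kadhim et al. [7] study the states of negated literals on sparse text. They obtain their best accuracy at $s=1$, where Type I Feedback is deterministic. Abeyrathna et al. [8] reduce the randomness of the feedback in order to save energy. Our results show that independent randomness also has a cost in memory.

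### 1.3 Paper Contributions

Our lower bounds assume independent coin flips, the standard initialization, and $s$ bounded away from $1$. The reported experiments in [1] all use $s\ge3$. The contributions are as follows.

- We prove that a clause treats all large sets of mostly true literals almost alike, for arbitrary labels and arbitrary adaptive clause selection (Theorem 1).
- We show that this limits the accuracy of small machines already on a single one-hot feature, without label noise or non-informative features (Theorem 2).
- With non-informative features, we obtain a trade-off between clauses and states (Theorem 3). XOR of two categorical features is expressible with four clauses, but learning it in polynomial time takes $(m/N)^2$ clauses, up to logarithmic factors. With $\log_2m$ informative features and $N\le o^{1-\gamma}$, polynomially many clauses stay at chance for $\exp(o^{\Omega(1)})$ rounds.
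- For a two-clause machine on a single conjunction, we match the lower bound on $N$ up to logarithmic factors. On the same problem, sharing the coin flips within a clause reduces $N$ exponentially (Theorem 4 and Corollary 3).

### 1.4 Paper Organization

Section 2 defines the problems, and Section 3 describes the machine. Section 4 analyses a single clause, and Section 5 derives the lower bounds on error. Section 6 proves the upper bounds. Section 7 concludes with open problems.

## 2 The Pattern Recognition Problem

**Input.** There are $B$ features, each taking a value in $\{1,\dots,m\}$, with $m\ge4$. The variable $x_{b,c}$ is $1$ when feature $b$ has value $c$, so $o=Bm$. We call $x_{b,c}$ a *plain* literal and $\bar x_{b,c}$ a *negated* literal.

**Definition 1.** In a *one-hot problem*, the first $k\le B$ features are informative. The values of each informative feature $b$ are partitioned into sets $H_b^0$ and $H_b^1$, each of size at least $\alpha m$. Let $u_b\in\{0,1\}$ indicate which set contains the value of feature $b$. The label is $y=f(u_1,\dots,u_k)$ for a Boolean function $f$.

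**Error.** To draw a test input, choose $u\in\{0,1\}^k$ uniformly. Then choose each informative value uniformly from $H_b^{u_b}$ and every other value uniformly, all independently. The *error* of a machine is its probability of misclassifying this input. For $k=1$ and $f(u)=u$, this is the mean of the error rates on the two classes.

**Sub-Patterns.** The $2^k$ clauses
$$Q_u=\bigwedge_{b\le k}\ \bigwedge_{c\notin H_b^{u_b}}\bar x_{b,c},$$
with $Q_u$ voting for $f(u)$, have error zero. Suppose that $f$ is balanced and that all partitions are into halves. Then $Q_u$ has probability $2^{1-k}$ within its class, and any further literal multiplies this by at most $1-1/m$. Ignoring inputs of probability zero, we thus have an instance of the problem posed in [1, Definition 1], for $s$ slightly above $2^{k-1}$.

## 3 The Tsetlin Machine

### 3.1 Inference

Each of $n$ clauses stores a state $a_l\in\{1,\dots,2N\}$ for every literal $l$. All states start at $N$. A literal is included when $a_l>N$, and the clause outputs the conjunction of its included literals. An empty clause outputs $1$ in training and $0$ in classification. Half of the clauses vote positively and half negatively. The machine predicts $1$ exactly when the signed sum $v$ of the outputs is non-negative.

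### 3.2 Feedback

Put $q=1/s$ and $p=1-q$. Let $\beta=p$, or $\beta=1$ if true positive feedback is boosted. By the feedback tables of [1], a clause experiences four kinds of rounds.

| Round | Feedback and clause output | Effect |
|---|---|---|
| Up | Type I, output 1 | True literals move $+1$ with probability $\beta$. False literals move $-1$ with probability $q$. |
| Down | Type I, output 0 | All literals move $-1$ with probability $q$. |
| Correction | Type II, output 1 | All false literals move $+1$. |
| Idle | Anything else | None. |

Moves out of $\{1,\dots,2N\}$ are blocked. Note that a false literal must be excluded when the clause outputs $1$.

We implement the random moves by giving each automaton a fresh uniform number in $[0,1]$ in each round, called its *coin*. A move of probability $z$ is made if the coin is at most $z$. The coins are independent, as in [1], except where Section 6 says otherwise.

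### 3.3 Clause Selection

Algorithm 1 of [1] clips $v$ to $[-T,T]$. It selects each clause with probability $(T-v)/2T$ if $y=1$, and $(T+v)/2T$ if $y=0$. A selected clause gets Type I Feedback if it votes for $y$, and Type II Feedback otherwise.

Our lower bounds allow much more. In a *run*, the input and the type of feedback for each clause may be chosen by any rule that sees the entire past, but not the coins of the current round. This covers every $T$, noisy labels, and repeated passes over a finite dataset. We write $R$ for the number of rounds.

## 4 Theoretical Analysis

Fix one clause and let $s>1$. Let $J$ be a fixed set of $M$ literals, of which each input in the run falsifies at most $r\ge1$. Let $L\ge1$, and let $\rho$ satisfy
$$\kappa\,\frac{rNL\ln^2(2M)}{p^2M}\le\rho\le1,\tag{1}$$
where $\kappa$ is a sufficiently large absolute constant. In particular, $r\le M/2$, $L\le M$, and $\rho\ge L/M$. Put $\Lambda=\lceil\log_2(2M)\rceil$. All implied constants in this section are absolute.

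### 4.1 State Profiles

The *profile* of $J$ after round $t$ is
$$F_t(i)=\frac1M\,\bigl|\{l\in J:a_l>i\}\bigr|,\qquad 0\le i\le2N.$$
Thus $F_t(N)$ is the fraction of $J$ that is included.

We compare $F_t$ with a *reference profile* $G_t$, which describes a literal that is always true. Set $G_0=F_0$, and keep $G_t(0)=1$ and $G_t(2N)=0$. For $0<i<2N$, let
$$G_t(i)=\begin{cases}(1-\beta)G_{t-1}(i)+\beta G_{t-1}(i-1)&\text{in an up round},\\(1-q)G_{t-1}(i)+qG_{t-1}(i+1)&\text{in a down round},\\G_{t-1}(i)&\text{otherwise}.\end{cases}\tag{2}$$
*The reference profile depends on the sequence of rounds of the clause, but not on $J$.*

From now on, vectors are indexed by $1,\dots,2N-1$. Let $K_t$ be the matrix of (2) with both boundary values replaced by zero. It is non-negative, and its row and column sums are at most $1$. Write $K_{t_1,t_2}=K_{t_2}\cdots K_{t_1+1}$. The difference $\Delta_t=F_t-G_t$ satisfies
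$$\Delta_t=K_t\Delta_{t-1}+\xi_t+\pi_t,\qquad\Delta_0=0,\tag{3}$$
where the last two terms are defined as follows.

**Noise.** Let $e_i$ be the $i$th unit vector, and take the states before the round. Then
$$\xi_t=\frac1M\sum_{l\in J,\ a_l<2N}(z_l-\beta)\,e_{a_l}\quad\text{(up)},\qquad\xi_t=-\frac1M\sum_{l\in J,\ a_l>1}(z_l-q)\,e_{a_l-1}\quad\text{(down)}.$$
Here $z_l$ indicates that the coin of $l$ is at most $\beta$, respectively $q$. In the other rounds, $\xi_t=0$.

**Signal.** If every literal of $J$ were true, (3) would hold with $\pi_t=0$. Each false literal alters at most two coordinates, by $1/M$ each. Hence $\|\pi_t\|_1\le2r/M$ in up and correction rounds, and $\pi_t=0$ otherwise.

We measure time by variance. Let $\nu_t$ be $\beta(1-\beta)$ in an up round, $pq$ in a down round, and $0$ otherwise. Then $\nu_t\le1/4$. For an interval $(t_1,t_2]$, let $\tau=\tau(t_1,t_2)$ be the sum of its $\nu_t$, and let $n_u,n_d,n_c$ count its up, down, and correction rounds.

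### 4.2 Smoothing and Forgetting

**Lemma 1.** *For every sequence of rounds, the entries of $K_{t_1,t_2}$ are at most $\min(1,\tau^{-1/2})$. Its row sums are at most $1/M$ if*
$$\tau\ge17N^2\Lambda\qquad\text{or}\qquad\beta n_u\ge2qn_d+4N+2\Lambda.\tag{4}$$

*Proof.* Fix the sequence. Entry $(i,i')$ is the probability that an auxiliary walk goes from $i$ to $i'$ without touching $0$ or $2N$. The walk reads the rounds backwards. It steps $-1$ with probability $\beta$ for each up round, and $+1$ with probability $q$ for each down round. Without the boundaries, its displacement is $Z=D-U$, where $D\sim\mathrm{Bin}(n_d,q)$ and $U\sim\mathrm{Bin}(n_u,\beta)$ are independent.

The characteristic function of a Bernoulli variable of variance $\nu$ has modulus $(1-4\nu\sin^2(\theta/2))^{1/2}$. By Fourier inversion,
$$P(Z=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\tau\theta^2/\pi^2}\,d\theta\le\tau^{-1/2}.$$
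This proves the first claim. It follows that the row sums are at most $1/2$ when $\tau\ge16N^2$. An interval with $\tau\ge17N^2\Lambda$ splits into $\Lambda$ such intervals, so its row sums are at most $2^{-\Lambda}\le1/M$.

Finally, a walk that avoids the boundaries has $Z>-2N$. Under the second condition in (4), this has probability at most
$$2^{2N}E[2^Z]\le\exp(2N+qn_d-\beta n_u/2)\le e^{-\Lambda}\le1/M.\qquad\square$$

### 4.3 Type II Feedback Limits Itself

Correction rounds supply signal without adding variance. However, they also raise the negations of the literals in $J$, and these must come down before the clause can be corrected many more times.

**Lemma 2.** *For a fixed interval, $n_c\le7N+3q(n_u+n_d)$ with probability at least $1-e^{-L}$.*

*Proof.* Let $W$ count the decrements of the $M$ negations during the interval. An up or down round multiplies $2^W$ by a factor of conditional expectation at most $(1+q)^M\le e^{qM}$. Hence $2^We^{-qM(n_u+n_d)}$ is a supermartingale. By Markov's inequality,
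$$W\le\tfrac32\bigl(qM(n_u+n_d)+L\bigr)$$
with probability at least $1-e^{-L}$.

In a correction round, at least $M/2$ of the negations are false. They are excluded, so all of them move up. The sum of the $M$ states can grow by at most $2NM$ over the interval. Therefore $n_cM/2\le2NM+W$, and the claim follows from $L\le M$. $\square$

### 4.4 Accumulated Noise

The future matrices depend on the present noise, so the contribution of the noise to a given coordinate is not a martingale. We instead use a norm that every possible matrix contracts. Put
$$w_t(i)=G_t(i)+\rho,\qquad\|\varphi\|_{(t)}^2=\sum_i\frac{\varphi(i)^2}{w_t(i)}.$$
By (2), $K_tw_{t-1}\le w_t$ coordinatewise. The Cauchy–Schwarz inequality gives
$$(K_t\varphi)^2\le(K_tw_{t-1})\cdot K_t(\varphi^2/w_{t-1})$$
coordinatewise. Dividing by $w_t$ and using the column sums, we obtain
$$\|K_t\varphi\|_{(t)}\le\|\varphi\|_{(t-1)}.\tag{5}$$

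Call time $t$ *good* if $|\Delta_t(i)|\le\frac12\sqrt{\rho\,w_t(i)}$ for all $i$. Let $\xi'_t=\xi_t$ if time $t-1$ is good, and $\xi'_t=0$ otherwise. Put $V=3\Lambda/(2pM)$.

**Lemma 3.** *Fix $t_1<t_2$ and an integer $j\ge0$. With probability at least $1-e^{-L}$,*
$$\tau(t_1,t_2)\le4^j\quad\Longrightarrow\quad\Bigl\|\sum_{t_1<t\le t_2}K_{t,t_2}\xi'_t\Bigr\|_{(t_2)}\le4\cdot2^j\sqrt{VL}.$$

*Proof.* Condition on everything that precedes the coins of round $t$. This fixes $K_t$, $\nu_t$, and $w_t$. Then $\xi'_t$ is a sum of independent mean-zero vectors $\zeta_l$, one per automaton, with $\|\zeta_l\|_{(t)}\le1/(M\sqrt\rho)$.

**Variance.** Suppose that time $t-1$ is good. Since $\rho\le w_{t-1}$, we have $F_{t-1}+\rho\le\frac32(G_{t-1}+\rho)$, also at the boundary indices. Let $i'=i-1$ in an up round and $i'=i$ in a down round. The fraction of automata that contribute to coordinate $i$ is $F_{t-1}(i')-F_{t-1}(i'+1)$. By (2), $w_t(i)\ge p\,(G_{t-1}(i')+\rho)$. Hence
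$$\sum_lE\|\zeta_l\|_{(t)}^2\le\frac{3\nu_t}{2pM}\sum_{i'}\frac{F_{t-1}(i')-F_{t-1}(i'+1)}{F_{t-1}(i')+\rho}\le\frac{3\nu_t}{2pM}\int_0^1\frac{dz}{z+\rho}\le V\nu_t.\tag{6}$$
The final bound also holds when $\xi_t'=0$.

**Concentration.** We use the hyperbolic cosine argument of Pinelis [9]. In a Euclidean space, the Hessian of $\cosh(\lambda\|\varphi\|)$ is at most $\lambda^2\cosh(\lambda\|\varphi\|)$ times the identity. Moving $\varphi$ by at most $1/\lambda$ multiplies this function by at most $e$. So, for a mean-zero $\zeta$ with $\lambda\|\zeta\|\le1$, Taylor's theorem gives
$$E\cosh(\lambda\|\varphi+\zeta\|)\le\cosh(\lambda\|\varphi\|)\exp\bigl(2\lambda^2E\|\zeta\|^2\bigr).\tag{7}$$

Take $\lambda=2^{-j}\sqrt{L/V}$, which is at most $\sqrt{LM}\le M\sqrt\rho$. Define $Y_{t_1}=0$ and $Y_t=K_tY_{t-1}+\xi'_t$. Apply (5), then (7) to one automaton at a time, and then (6). This shows that
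$$\cosh\bigl(\lambda\|Y_t\|_{(t)}\bigr)\,e^{-2\lambda^2V\tau(t_1,t)}$$
is a supermartingale starting at $1$. With probability at least $1-e^{-L}$, it is at most $e^L$ at time $t_2$. If also $\tau\le4^j$, then $\lambda\|Y_{t_2}\|_{(t_2)}\le L+\ln2+2L\le4L$. $\square$

### 4.5 Every Profile Follows the Reference Profile

**Theorem 1.** *Consider any run of $R$ rounds with independent coins and $s>1$. Let $J$ be a set of $M$ literals, of which each input falsifies at most $r$, and let $\rho$ satisfy (1). With probability at least $1-MR^2e^{-L}$,*
$$|F_t(i)-G_t(i)|\le\tfrac12\sqrt{\rho\,(G_t(i)+\rho)}\qquad\text{for all }t\le R\text{ and all }i.$$

*Proof.* Let $j^*$ be the least integer with $4^{j^*}\ge18N^2\Lambda$. Then $2^{j^*}=O(N\sqrt\Lambda)$, and $j^*+2\le M$ by (1). With the stated probability, Lemmas 2 and 3 hold for all intervals and all $j\le j^*$. On this event, we show by induction that every time is good. Time $0$ is good. Suppose that all times before $t$ are good, so that $\xi'=\xi$ up to round $t$.

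**The distant past.** Let $t_0<t$ be the latest time for which $(t_0,t]$ satisfies (4). If there is none, let $t_0=0$. By Lemma 1, or because $\Delta_0=0$,
$$\|K_{t_0,t}\Delta_{t_0}\|_\infty\le1/M.\tag{8}$$
By the choice of $t_0$, every interval $(t',t]$ with $t'\ge t_0$ has
$$\tau\le18N^2\Lambda,\qquad\beta n_u\le2qn_d+4N+2\Lambda+1.$$
We also have $qn_d\le\tau/p$ and $\beta\ge p$. Together with Lemma 2, this gives
$$n_u+n_c=O\bigl((N+\Lambda+\tau)/p^2\bigr)\tag{9}$$
for each of these intervals.

**The recent past.** Set $\theta_{-1}=t$. For $0\le j\le j^*$, let $\theta_j$ be the earliest time in $[t_0,t]$ with $\tau(\theta_j,t)\le4^j$. The blocks $(\theta_j,\theta_{j-1}]$ partition $(t_0,t]$.

If block $j\ge1$ is non-empty, then $\tau(\theta_{j-1},t)>4^{j-1}-1/4\ge4^{j-2}$. By Lemma 1, the matrix $P_j=K_{\theta_{j-1},t}$ then has entries at most $2^{2-j}$. This is trivially true for $j=0$ as well.

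Let $\Pi_j$ and $\Xi_j$ be the sums of $K_{t',\theta_{j-1}}\pi_{t'}$ and of $K_{t',\theta_{j-1}}\xi_{t'}$ over the rounds $t'$ of block $j$. Iterating (3),
$$\Delta_t=K_{t_0,t}\Delta_{t_0}+\sum_jP_j\Pi_j+\sum_jP_j\Xi_j.$$

**Signal.** By (9), $\|\Pi_j\|_1=O\bigl(r(N+\Lambda+4^j)/(p^2M)\bigr)$. Therefore
$$\sum_j\|P_j\Pi_j\|_\infty\le\sum_j2^{2-j}\|\Pi_j\|_1=O\Bigl(\frac{rN\Lambda}{p^2M}\Bigr).\tag{10}$$

**Noise.** Since $P_jw_{\theta_{j-1}}\le w_t$, the Cauchy–Schwarz inequality and Lemma 3 give
$$|(P_j\Xi_j)(i)|\le\sqrt{2^{2-j}w_t(i)}\;\|\Xi_j\|_{(\theta_{j-1})}\le8\cdot2^{j/2}\sqrt{VL\,w_t(i)}.$$
Summing over $j$,
$$\sum_j|(P_j\Xi_j)(i)|=O\Biggl(\sqrt{\frac{NL\Lambda^{3/2}}{pM}\,w_t(i)}\Biggr).\tag{11}$$

For large $\kappa$, (8) and (10) add up to at most $\rho/4\le\frac14\sqrt{\rho\,w_t(i)}$, and (11) is at most $\frac14\sqrt{\rho\,w_t(i)}$. Hence time $t$ is good. $\square$

## 5 Consequences for Accuracy

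In this section we consider any run of $R$ rounds on one-hot inputs, with independent coins and $s>1$. For $\delta\in(0,1)$, put
$$L=\ln\frac{n\,o\,R^2}{\delta},\qquad\rho=\kappa\,\frac{NL\ln^2(2m)}{p^2m}.\tag{12}$$
Thus $\rho$ is $N/m$ up to logarithmic factors when $s$ is bounded away from $1$. Every input falsifies exactly one negated literal of each feature, so Theorem 1 applies with $r=1$.

### 5.1 A Single Feature

**Theorem 2.** *Consider a one-hot problem with $B=k=1$ and $f(u)=u$. With probability at least $1-\delta$, the error at all times $t\le R$ is at least*
$$\frac{1-2n\sqrt{\rho/\alpha}}{n+2}.$$

*Proof.* We may assume that $\rho'=\rho/\alpha\le1$. In every clause, apply Theorem 1 with parameter $\rho'$ to the negated literals of $H_1^0$, and to those of $H_1^1$. The total failure probability is at most $\delta$. Both included fractions are within $\sqrt{\rho'}$ of $G_t(N)$.

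Consider the probabilities that a clause outputs $1$ on the two classes. For a non-empty clause without plain literals, they are one minus these fractions. For any other clause, both are at most $1/(\alpha m)\le\sqrt{\rho'}$. In either case they differ by at most $2\sqrt{\rho'}$. Hence
$$E[v\mid y=1]-E[v\mid y=0]\le2n\sqrt{\rho'}.$$

Let $\varepsilon_0$ and $\varepsilon_1$ be the error rates on the two classes. Since $v$ is an integer with $|v|\le n/2$,
$$E[v\mid y=1]\ge-\tfrac n2\varepsilon_1,\qquad E[v\mid y=0]\le-1+\bigl(1+\tfrac n2\bigr)\varepsilon_0.$$
Combining the three inequalities gives the bound on $(\varepsilon_0+\varepsilon_1)/2$. $\square$

### 5.2 Trading States for Clauses

A large machine could amplify small advantages by voting. Non-informative features make this expensive. A clause that includes many negated literals of one feature must include many of every feature, and then it almost never outputs $1$.

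Let $\mathrm{err}_d(f)$ be the least fraction of $\{0,1\}^k$ on which $f$ differs from the indicator of $\{P\ge0\}$, over real polynomials $P$ of degree at most $d$. We pass from clauses to degree by a random restriction, a standard device in circuit complexity [10].

**Theorem 3.** *Consider a one-hot problem with $B>k$, and let $0\le d<k$. Put*
$$\eta=\frac2\alpha\Bigl(\rho+\frac k{B-k}\Bigr).$$
*With probability at least $1-\delta$, the error at all times $t\le R$ is at least*
$$\Bigl(1-n\binom k{d+1}\eta^{d+1}\Bigr)\,\mathrm{err}_d(f).$$
*This remains true if the clauses vote with arbitrary real weights.*

*Proof.* We may assume that $\rho\le1$. Apply Theorem 1 to the negated literals of each feature in each clause. The total failure probability is at most $\delta$.

Fix a time and a clause. Let $F^b$ be the included fraction for feature $b$, and put $g=\max\{0,(G_t(N)-\rho)/2\}$. Theorem 1 gives $|F^b-G_t(N)|\le(G_t(N)+\rho)/2$. Therefore
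$$g\le F^b\le3g+2\rho\qquad\text{for all }b.\tag{13}$$

An empty clause is constant. A non-empty clause outputs $1$ exactly when the value of each feature $b$ lies in some set $A_b$, where $|A_b|\le(1-g)m$. If a plain literal of feature $b$ is included, then $|A_b|\le1$. Otherwise the complement of $A_b$ has $F^bm$ elements. So either $A_b$ or its complement has at most $(3g+2\rho)m$ elements.

Now choose, uniformly and independently, values $c_b^0\in H_b^0$ and $c_b^1\in H_b^1$ for each $b\le k$, and one value for each other feature. For $u\in\{0,1\}^k$, let $X(u)$ be the input that uses $c_b^{u_b}$ for $b\le k$. For uniform $u$, this is a test input.

The output of the clause on $X(u)$ is a product with one factor per feature. The factor of an informative feature depends on $u_b$ with probability at most $(3g+2\rho)/\alpha$. The other factors are all non-zero with probability at most $e^{-(B-k)g}$. By independence, the product has degree above $d$ in $u$ with probability at most
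$$\binom k{d+1}\Bigl(\frac{3g+2\rho}{\alpha}\,e^{-(B-k)g/(d+1)}\Bigr)^{d+1}\le\binom k{d+1}\eta^{d+1}.$$
Here we used $ze^{-z}\le1/e$ and $d+1\le k$.

Thus, with probability at least $1-n\binom k{d+1}\eta^{d+1}$ over the chosen values, the vote on $X(u)$ has degree at most $d$. It then misclassifies at least a fraction $\mathrm{err}_d(f)$ of the points $u$. $\square$

**Remark 1.** For partitions into halves, a sub-pattern $Q_u$ has $F^1=1/2$ and $F^B=0$. This violates (13) when $\rho<1/4$. In that case, with probability at least $1-\delta$, no clause equals any sub-pattern at any time $t\le R$. Since $n$ and $R$ enter (12) only through a logarithm, both may be exponential in a power of $m$ when $N\le m^{1-\gamma}$.

### 5.3 XOR and Parity

Aspnes, Beigel, Furst, and Rudich [11] proved that parity on $k$ bits satisfies
$$\mathrm{err}_d(\text{parity})\ge2^{-k}\sum_{0\le i<(k-d)/2}\binom ki.\tag{14}$$

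**Corollary 1.** *Let $f$ be XOR on $k=2$ features partitioned into halves, and let $B=2m+2$. With probability at least $1-\delta$, the error is at least $(1-64n\rho^2)/4$ at all times $t\le R$.*

*Proof.* Take $d=1$ in Theorem 3. We have $\eta=4(\rho+1/m)\le8\rho$, and (14) gives $\mathrm{err}_1(f)\ge1/4$. $\square$

Error below $1/5$ therefore requires $(m/N)^2$ clauses, up to logarithmic factors, although four clauses express the target. For constant $N$, this is essentially the size of a table of all pairs of values.

**Corollary 2.** *Fix $\gamma\in(0,1)$, $s_0>1$, and $a>0$. Let $k$ be large and odd, $m=2^k$, and $B=\lceil m^\gamma\rceil$, with partitions into halves. Let $f$ be parity with its values at the all-zero and all-one points exchanged. Suppose that*
$$s\ge s_0,\qquad N\le m^{1-\gamma},\qquad n\le m^a,\qquad R\le\exp(m^{\gamma/4}).$$
*With probability at least $1-1/m$, the error is at least $1/2-O(1/\sqrt{\log m})$ at all times $t\le R$. The implied constant depends only on $\gamma$, $s_0$, and $a$.*

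*Proof.* With $\delta=1/m$, we have $L=O(m^{\gamma/4})$, so $\eta\le m^{-\gamma/2}$ for large $m$. Choose a constant $d$ with $(d+1)\gamma/2>a+1$. Then $n\binom k{d+1}\eta^{d+1}=O(1/m)$. By (14), $\mathrm{err}_d(f)\ge1/2-O(1/\sqrt k)-2/m$. Apply Theorem 3. $\square$

For large $m$, the condition on $N$ is implied by $N\le o^{1-2\gamma}$.

**Remark 2.** This problem is easy for other learners. The probability $P(y=1\mid x_{b,c}=1)$ equals $1/2$ for a non-informative feature. For an informative feature, it equals $1/2+2/m$ on $H_b^0$ and $1/2-2/m$ on $H_b^1$. Counting over polynomially many examples thus reveals all the partitions. What remains is a table with $m$ entries, which yields the $m$ clauses $Q_u$.

## 6 Upper Bounds and Shared Coins

We now show that the threshold $N\approx m$ is attained by Algorithm 1 of [1] itself. We treat one modification at the same time. With *shared coins*, each clause draws one uniform number per round, and all its automata use that number. The feedback probabilities of every automaton are unchanged. So are the expected payoffs and the Nash equilibria of the game.

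**Theorem 4.** *For every $s\ge1$ there is a constant $\kappa_s$ with the following property. Let $0<\varepsilon\le1/(32s)$. Consider a one-hot problem with $k=1$, $f(u)=u$, $|H_1^1|=\varepsilon m$, and any $B\ge1$. Run Algorithm 1 of [1] with $n=2$, $T\ge1/\varepsilon$, and no boosting, on independent examples whose feature values are independent and uniform. Put*
$$R=\bigl\lceil\kappa_s\varepsilon^{-2}m^2\ln o\bigr\rceil\ \text{ for independent coins},\qquad R=\bigl\lceil\kappa_s\varepsilon^{-1}m\ln o\bigr\rceil\ \text{ for shared coins}.$$
*If $N\ge12R/m$, then the expected error at a uniformly random time in $\{0,\dots,R-1\}$ is at most*
$$\tfrac12(1-1/s)+O(\varepsilon),$$
*with an absolute implied constant.*

*Proof.* Let $C^0$ and $C^1$ be the clauses voting for $0$ and for $1$. Put $h=\varepsilon R/m$, so that $h\ge\kappa_s\ln o$ and $N\ge12h/\varepsilon$. Note that $1/m\le\varepsilon$. Since $|v|\le1$, every selection probability lies between $(1-\varepsilon)/2$ and $(1+\varepsilon)/2$.

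We first study $C^0$. Call $\bar x_{1,c}$ *needed* if $c\in H_1^1$. The needed literals are true whenever $y=0$, and exactly one of them is false when $y=1$.

**Plain literals.** In each round, a plain literal moves up with probability at most $\varepsilon+1/m\le q/16$. Unless its state is $1$, it moves down with probability at least $(1-2\varepsilon)(1-\varepsilon)q/2\ge q/4$. Its state $a(t)$ therefore satisfies
$$E[2^{a(t+1)}]\le(1-q/16)\,E[2^{a(t)}]+4.$$
It follows that
$$P(a(t)>N)\le e^{-qt/16}+64s\,2^{-N}.\tag{15}$$

**Typical runs.** For a negated literal $l$, consider the first $t$ rounds. Let $S_t^l$ be the number of up rounds in which its coin is at most $p$, minus the number of down rounds in which its coin is at most $q$. For large $\kappa_s$, the following hold together with probability at least $1-\varepsilon^2$.

1. No plain literal is included at any time in $[h-1,R]$.
2. Each value of each feature occurs in at most $2h/\varepsilon$ rounds. Each value of a feature $b>1$ occurs together with $y=1$ in at most $2h$ rounds.
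3. $|S_t^l-S_t^{l'}|\le h$ for all negated literals $l,l'$ and all $t\le R$.
4. $|S_R^l-(pn_u-qn_d)|\le\varepsilon R$ for all negated literals $l$, with counts taken over the whole run.

Property 1 follows from (15), and Property 2 from Chernoff's bound. Property 3 is trivial for shared coins. For independent coins it follows from Azuma's inequality, because $h^2/R\ge\kappa_s\ln o$. Property 4 follows from Azuma's inequality, because $\varepsilon^2R\ge h$. In each case we take a union bound over at most $o^2(R+1)$ events. Assume these properties.

**Negated literals.** As long as no move of $l$ has been blocked,
$$a_l(t)=N+S_t^l+\mathrm{inc}_l-\mathrm{dec}_l.\tag{16}$$
Here $\mathrm{inc}_l$ counts the correction rounds in which $l$ was false. The term $\mathrm{dec}_l\ge0$ is at most twice the number of up rounds in which $l$ was false. By Property 2, $\mathrm{inc}_l\le2h/\varepsilon$ and $\mathrm{dec}_l\le4h/\varepsilon$. A needed literal has $\mathrm{dec}_l=0$. Any other negated literal has $\mathrm{inc}_l\le2h$.

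Let $S_t$ be one of the processes $S_t^l$. We claim by induction that no negated literal is ever blocked, and that
$$-3h\le S_t\le5h/\varepsilon.\tag{17}$$

The lower bound is clear for $t\le h$. After that, $S_t$ decreases only in a down round, where some included literal is false although $y=0$. This literal is negated by Property 1, and it is not needed. Then (16) and Property 3 give $N+1\le N+S_{t-1}+3h$, so $S_t\ge-3h$.

Similarly, $S_t$ increases only in an up round, where the false negated literal of feature 1 is excluded. Then $N\ge N+S_{t-1}-h-4h/\varepsilon$, so $S_t\le5h/\varepsilon$.

By (16) and (17), $|a_l(t)-N|\le10h/\varepsilon<N-1$. No negated literal is blocked in the next round, which completes the induction.

**Counting mistakes.** Each correction round increments one needed literal $l$, which is excluded at that moment. By (16) and (17), this requires $\mathrm{inc}_l\le4h$ beforehand. Therefore
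$$n_c\le\varepsilon m\,(4h+1)\le5\varepsilon^2R.$$
Property 4 and (17) give $qn_d\le pn_u+4\varepsilon R$. Equivalently,
$$n_d\le p\,(n_u+n_d)+4\varepsilon R.$$

Now take expectations. The atypical runs add at most $\varepsilon^2R$ to each count. Below, probabilities refer to the random time, the run, and a fresh example, and outputs are as in training. The bounds on the selection probabilities give $E[n_u+n_d]\le(1+\varepsilon)R/2$, as well as
$$E[n_c]\ge\frac{\varepsilon(1-\varepsilon)R}{2}\,P(C^0=1\mid y=1),\qquad E[n_d]\ge\frac{(1-\varepsilon)^2R}{2}\,P(C^0=0\mid y=0).$$
Consequently,
$$P(C^0=1\mid y=1)=O(\varepsilon),\qquad P(C^0=0\mid y=0)\le p+O(\varepsilon).$$
An empty clause always outputs $1$ in training, so $C^0$ is empty with probability $O(\varepsilon)$.

**The other clause.** In $C^1$, consider the sum of $\min(a_l,N+1)$ over the $m$ plain literals of feature 1. It starts at $Nm$ and never exceeds $(N+1)m$. A correction round adds $m-1$, and a Type I round removes at most $m$. Type I rounds require $y=1$, so their expected number is at most $\varepsilon R$. The expected number of correction rounds is thus at most $2+2\varepsilon R$. As above, $P(C^1=1\mid y=0)=O(\varepsilon)$.

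**Classification.** An input with $y=1$ is misclassified only if $C^0=1$. An input with $y=0$ is misclassified only if $C^0=0$, or $C^0$ is empty, or $C^1=1$. The two expected error rates are therefore at most $O(\varepsilon)$ and $p+O(\varepsilon)$. $\square$

**Corollary 3.** *In the setting of Theorem 4, fix $s>1$, $\varepsilon$, and $a>0$, and let $B=1+\lceil4/\varepsilon^2\rceil$. There are constants $\kappa_1,\kappa_2>0$ such that the following hold for large $m$.*

1. *With independent coins and $N\le\kappa_1o/\ln^3o$, the error is at least $1/2-\varepsilon$ throughout the first $m^a$ rounds, with probability at least $1-1/m$.*
2. *With independent coins and $N\ge\kappa_2\,o\ln o$, the expected error at the random time of Theorem 4 is at most $1/2-1/(2s)+O(\varepsilon)$.*
3. *With shared coins, the bound in item 2 holds for all $N\ge\kappa_2\ln o$.*

*Proof.* Here $o=\Theta(m)$, so items 2 and 3 restate Theorem 4. For item 1, we have $L=O(\ln m)$, and a small $\kappa_1$ gives $\rho\le\varepsilon^2/4$. Apply Theorem 3 with $\alpha=\varepsilon$, $n=2$, and $d=0$. Then $\eta\le\varepsilon$ and $\mathrm{err}_0(f)=1/2$. $\square$

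**Remark 3.** The error in items 2 and 3 can be made smaller than any positive constant by fixing $s$ close to $1$ and $\varepsilon$ small. For such parameters, the threshold also appears with no non-informative features. When $B=1$, Theorem 2 keeps the error near $1/4$ or above for $N\le\kappa_1o/\ln^3o$, while Theorem 4 still applies.

**Remark 4.** The lower bounds need some restriction on $s$. At $s=1$ the coins have no effect, so the two coin schemes coincide, and Theorem 4 requires only $O(\log o)$ states. This is consistent with the experiments in [7], although we do not claim to explain them.

## 7 Conclusion and Further Work

Local feedback does not make the number of states independent of the size of the team. With independent coins and fixed $s>1$, a clause of $2o$ automata can need almost $o$ states per automaton on noise-free data. On some easy problems, polynomially many clauses cannot make up for a polynomial shortfall. On the problem of Corollary 3, sharing the coins reduces the memory of an automaton from about $\log_2o$ bits to about $\log_2\log o$ bits. The two schemes have the same expected payoffs, so an analysis of Nash equilibria alone cannot detect this difference.

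Three questions remain. First, our upper bound treats one conjunction with unbalanced classes, and we have not shown that Algorithm 1 solves the problems of Section 5.3 when $N$ is large. Second, we do not know whether it can solve them with few states when $s$ tends to $1$. Third, independent coins may help different clauses find different sub-patterns, and it is open how much of this diversity is lost with shared coins.
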